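\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Threshold Sampling With and Without Erasure Feedback: A Tangent-Line Proof for the Banawan--Arafa--Seddik Epoch Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the remote estimation of $K$ independent Ornstein--Uhlenbeck processes through one exponential server and one erasure channel, under a sampling frequency constraint. Banawan, Arafa and Seddik characterized the stationary deterministic waiting policy that minimizes their expression for the average sum mean square error (MSE), both with and without erasure feedback. We derive both of their theorems, for all parameter values, from one tangent-line inequality. The proof yields the \emph{threshold policy}, the formula for its threshold, the equation for the optimal value, and uniqueness. It needs no functional derivatives, duality, or optimality conditions. As in the original proofs, the objective is computed in an epoch model in which the initial age is independent of the epoch length, and each waiting time is paired with the service time that determines it. We show that this model cannot be dropped: in a two-process example, no threshold policy minimizes the exact sum MSE of the causal system.
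\end{abstract}

\section{Introduction}

We study how long a sensor should pause between samples when it tracks several random processes over one unreliable link. If the sampling times do not depend on the signal, the mean square error (MSE) of an Ornstein--Uhlenbeck (OU) process is an increasing function of its \emph{age of information} (AoI), which is the age of the freshest sample at the receiver. See \cite{survey} for a survey.

For one source, threshold policies were shown to be optimal by Sun et al.\ \cite{update-or-wait}, by Sun and Cyr \cite{sun-cyr} for general monotone age penalties, and by Ornee and Sun \cite{ornee-sun} for OU processes. The established method, developed fully in \cite{sun-cyr}, combines Dinkelbach's transformation \cite{dinkelbach} with Lagrangian duality. For several sources, Bedewy et al.\ \cite{bedewy} use dynamic programming, and obtain a water-filling rule as an approximation.

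The closest work is that of Banawan, Arafa and Seddik \cite{bas}, which extends \cite{bas-conf}. Its Theorem~1 treats maximum-age-first (MAF) scheduling with erasure feedback, and its Theorem~2 treats round-robin (RR) scheduling without feedback. Each is proved by differentiating a Lagrangian with respect to the waiting function, and then eliminating a scalar multiplier and a function-valued multiplier. Without feedback there is a further difficulty. The epoch cost is a nonlinear function of expectations, so the stationarity condition involves the whole unknown policy. We know of no other proof of this pair of theorems.

In this paper, we prove both theorems at once by comparing an arbitrary policy $w$ with a threshold policy $w_\tau$. Let $N$ and $T$ be the mean cost and mean length of an epoch, and let $G$ be the function that determines the threshold in \cite{bas}. We show that
\[
N(w)-N(w_\tau)\ \geq\ G(\tau)\,\big(T(w)-T(w_\tau)\big)\qquad\text{for all $w$ and $\tau$}.
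\]
This inequality and the intermediate value theorem give the result. The same argument covers both feedback settings, whether or not the sampling constraint binds. It establishes global optimality directly, and the threshold in it does not depend on the competing policy. The tools are classical: the tangent-line bound for convex functions \cite[Section~3.1.3]{boyd}, and Dinkelbach's idea of studying $N-\beta T$. The formulas being proved are those of \cite{bas}, but we use none of its lemmas and no optimization theorem.

The scope of the theorems needs some care. The proofs in \cite{bas}, and the equations for the optimal value in its theorems, evaluate the MSE in a particular epoch model. We state it as (E) in Section~\ref{sec:reform}, and we solve exactly that problem. Siddiky and Arafa \cite{siddiky} have noted, in a related system, that the position of the wait may give different processes different epoch distributions. In Section~\ref{sec:example} we show that the distinction matters here: if the objective is instead the exact MSE of the causal system, both theorems fail in general.

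\section{System Model}

There are $K\geq1$ independent stationary OU processes with parameters $\theta_k,\sigma_k>0$. A sensor takes one sample at a time, at instants that do not depend on the values of the processes, and at a long-run rate of at most $f_{\max}>0$. Service times are i.i.d.\ $\exp(\mu)$. Each served sample is erased, independently of everything else, with probability $\epsilon\in[0,1)$. We write
\begin{align}
\lambda_k=2\theta_k,\qquad a_k=\frac{\sigma_k^2}{2\theta_k},\qquad b_k=\frac{\mu}{\mu+\lambda_k},\qquad A=\sum_{k=1}^K a_k .
\end{align}
When process $k$ has age $s$, its MSE is the OU transition variance $a_k(1-e^{-\lambda_k s})$.

The sensor visits the processes in the order $1,\dots,K$. We call one pass a \emph{block}, and let $R$ be the number of samples in it. An \emph{epoch} is the time between two successive deliveries from one process. It lasts $M$ blocks, where $\bbP(M=m)=(1-q)q^{m-1}$ for $m\geq1$. The two settings differ only in $q$ and in the law $\pi_\rho=\bbP(R=\rho)$:
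\begin{enumerate}
\item \emph{With feedback (MAF).} Each process is resampled until one of its samples is delivered. Then $q=0$, and $\pi_\rho=\binom{\rho-1}{K-1}\epsilon^{\rho-K}(1-\epsilon)^K$ for $\rho\geq K$, so that $\bbE[R]=K/(1-\epsilon)$.
\item \emph{Without feedback (RR).} Each process is sampled once per block. Then $q=\epsilon$ and $R=K$.
\end{enumerate}

\section{Stationary Policies: A Common Formulation}\label{sec:reform}

In this section, we write the two optimization problems of \cite{bas} as one. Let $Z$ be the total service time of a block. A \emph{policy} is a measurable function $w\geq0$ with $\bbE[w(Z)]<\infty$; the sensor waits for $w(Z)$ after a block whose service time is $Z$. A block and its wait take $\bbE[R]/\mu+\bbE[w(Z)]$ time units on average, so the sampling constraint is
\begin{align}\label{eq:constraint}
\bbE[w(Z)]\ \geq\ c\triangleq\bbE[R]\left[\frac1{f_{\max}}-\frac1\mu\right]^+ .
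\end{align}
We call such policies \emph{feasible}. The objective is computed in the following epoch model.\footnote{This is how \cite{bas} evaluates its objective. See equations (43) and (45) there, and the evaluation of $\bbE[e^{-2\theta_k\Gamma}]$ in the proof of its Theorem~2. Equation numbers refer to the arXiv version dated November 2023.}
\begin{quote}
\textbf{(E)} The epoch length is $\Gamma=\sum_{m=1}^M\big(Z_m+w(Z_m)\big)$, where the $Z_m$ are i.i.d.\ copies of $Z$, independent of $M$. Each process starts its epoch at an age $Y\sim\exp(\mu)$ that is independent of $\Gamma$.
\end{quote}
Define
\begin{align}
L_k(w)=\bbE\big[e^{-\lambda_k(Z+w(Z))}\big],\qquad \psi(u)=\bbE\big[u^M\big]=\frac{(1-q)u}{1-qu}.
\end{align}
Conditioning on $M$ gives $\bbE[e^{-\lambda_k\Gamma}]=\psi(L_k(w))$, and we have $\bbE[e^{-\lambda_kY}]=b_k$. Hence the mean length and mean cost of an epoch are
\begin{align}
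T(w)&=\bbE[\Gamma]=\frac{\bbE[R]/\mu+\bbE[w(Z)]}{1-q},\label{eq:T}\\
N(w)&=\bbE\left[\int_Y^{Y+\Gamma}\sum_{k=1}^Ka_k\big(1-e^{-\lambda_ks}\big)\,ds\right]
=A\,T(w)-\sum_{k=1}^K\frac{a_kb_k}{\lambda_k}\Big(1-\psi\big(L_k(w)\big)\Big).\label{eq:N}
\end{align}
The integrand lies in $(0,A)$, so $0<N(w)/T(w)<A$. The problem is
\begin{align}\label{eq:problem}
\min_{w\geq0}\quad\frac{N(w)}{T(w)}\qquad\text{s.t.}\quad\bbE[w(Z)]\geq c .
\end{align}

\section{Optimal Threshold and Minimum Sum MSE With and Without Feedback}

In this section, we solve \eqref{eq:problem}. For $\tau\geq0$, let $w_\tau(z)=[\tau-z]^+$ be the \emph{threshold policy}. Put $H(\tau)=\bbE[w_\tau(Z)]$, $L_k(\tau)=L_k(w_\tau)$, and
\begin{align}\label{eq:G}
G(\tau)=\sum_{k=1}^Ka_k\left(1-b_k\,\frac{(1-q)^2e^{-\lambda_k\tau}}{\big(1-qL_k(\tau)\big)^2}\right).
\end{align}
Inverses are taken on $[0,\infty)$, with $G^{-1}(\beta)=0$ for $\beta\leq G(0)$.

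\begin{theorem}[Theorems 1 and 2 of \cite{bas}]\label{thm:main}
Consider either feedback setting, under the epoch model \emph{(E)}. For $\beta<A$, let
\begin{align}\label{eq:tau}
\tau(\beta)=\max\big\{G^{-1}(\beta),\,H^{-1}(c)\big\},\qquad
p(\beta)=N(w_{\tau(\beta)})-\beta\,T(w_{\tau(\beta)}).
\end{align}
Then $p$ has exactly one root $\beta^*$, and this root is the optimal value of \eqref{eq:problem}. The optimal policy is unique up to null sets, and is
\begin{align}
w^*(z)=[\tau(\beta^*)-z]^+ .
\end{align}
With $\gamma(x,\rho)=\frac1{(\rho-1)!}\int_0^xt^{\rho-1}e^{-t}\,dt$, the functions involved are given by
\begin{align}
H(\tau)&=\sum_{\rho\geq K}\pi_\rho\left[\tau\,\gamma(\mu\tau,\rho)-\frac\rho\mu\,\gamma(\mu\tau,\rho+1)\right],\label{eq:H}\\
L_k(\tau)&=\sum_{\rho\geq K}\pi_\rho\left[e^{-\lambda_k\tau}\gamma(\mu\tau,\rho)+b_k^\rho\Big(1-\gamma\big((\mu+\lambda_k)\tau,\rho\big)\Big)\right].\label{eq:L}
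\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: the tangent-line inequality.} Fix a policy $w$ and $\tau\geq0$. Put $x=z+w(z)$ and $y=z+w_\tau(z)=\max\{z,\tau\}$. Then
\begin{align}\label{eq:pointwise}
e^{-\lambda_kx}-e^{-\lambda_ky}\ \geq\ -\lambda_ke^{-\lambda_ky}(x-y)\ \geq\ -\lambda_ke^{-\lambda_k\tau}(x-y).
\end{align}
The first inequality is convexity, and is strict unless $x=y$. The second holds because either $y=\tau$, or $\tau<y=z\leq x$. Taking expectations at $z=Z$ and using \eqref{eq:T}, we get
\[
L_k(w)-L_k(\tau)\ \geq\ -\lambda_ke^{-\lambda_k\tau}(1-q)\big(T(w)-T(w_\tau)\big).
\]
On $[0,1]$, the function $\psi$ is convex with slope $\psi'(u)=(1-q)/(1-qu)^2>0$. Its tangent at $L_k(\tau)$ therefore gives
\[
\psi\big(L_k(w)\big)-\psi\big(L_k(\tau)\big)\ \geq\ -\lambda_k\,\frac{(1-q)^2e^{-\lambda_k\tau}}{\big(1-qL_k(\tau)\big)^2}\,\big(T(w)-T(w_\tau)\big).
\]
Substituting in \eqref{eq:N}, we obtain
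\begin{align}\label{eq:key}
N(w)-N(w_\tau)\ \geq\ G(\tau)\big(T(w)-T(w_\tau)\big),
\end{align}
with equality only if $w(Z)=w_\tau(Z)$ almost surely.

\medskip\noindent\emph{Step 2: the threshold.} Since $Z$ has a positive density on $(0,\infty)$, the function $H$ increases strictly and continuously from $0$ to $\infty$. Since $L_k(\tau)=\bbE[e^{-\lambda_k\max\{Z,\tau\}}]\in(0,1)$ is continuous and nonincreasing, $G$ increases strictly and continuously to $A$. Thus $\tau(\cdot)$ and $p(\cdot)$ are well defined and continuous.

Fix $\beta<A$ and let $\tau=\tau(\beta)$. By \eqref{eq:tau}, we have $G(\tau)\geq\beta$ and $H(\tau)\geq c$, and at least one of these is an equality. So $w_\tau$ is feasible, and every feasible $w$ satisfies
\begin{align}\label{eq:certificate}
N(w)-\beta\,T(w)\ \geq\ p(\beta)+\big(G(\tau)-\beta\big)\,\frac{\bbE[w(Z)]-H(\tau)}{1-q}\ \geq\ p(\beta).
\end{align}
Here the first inequality is \eqref{eq:key}. The second holds because either $G(\tau)=\beta$, or $H(\tau)=c\leq\bbE[w(Z)]$.

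Now $p(0)=N(w_{\tau(0)})>0$. For any feasible $w$, \eqref{eq:certificate} gives $p(\beta)\leq0$ at $\beta=N(w)/T(w)\in(0,A)$. Hence $p$ has a root. At any root $\beta^*$, \eqref{eq:certificate} says that $N(w)/T(w)\geq\beta^*$ for all feasible $w$, with equality exactly when $w(Z)=w_{\tau(\beta^*)}(Z)$ almost surely. Every root therefore equals the optimal value, so the root and the optimal policy are unique.

\medskip\noindent\emph{Step 3: the closed forms.} Given $R=\rho$, the variable $Z$ has the Erlang density $f_{\rho,\mu}(z)=\mu^\rho z^{\rho-1}e^{-\mu z}/(\rho-1)!$, whose integral over $[0,\tau]$ is $\gamma(\mu\tau,\rho)$. Split the expectations at $Z=\tau$, and use
\[
zf_{\rho,\mu}(z)=\frac\rho\mu f_{\rho+1,\mu}(z),\qquad e^{-\lambda_kz}f_{\rho,\mu}(z)=b_k^\rho f_{\rho,\mu+\lambda_k}(z).
\]
Averaging over $R$ gives \eqref{eq:H} and \eqref{eq:L}.
\end{proof}

\begin{remark}
With feedback, $q=0$ and $\psi(u)=u$. Then $G$, $H$ and $L_k$ are the functions $G_{\boldsymbol\theta,\boldsymbol\sigma}$, $H$ and $F_k$ of \cite[Theorem~1]{bas}, and
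\[
c=\frac1{1-\epsilon}\left[\frac K{f_{\max}}-\frac K\mu\right]^+,\qquad T(w_\tau)=H(\tau)+\frac K{\mu(1-\epsilon)} .
\]
Without feedback, $q=\epsilon$, and only $\rho=K$ contributes to \eqref{eq:H} and \eqref{eq:L}. Then $G$, $H$, $L_k$ and $\psi\circ L_k$ are the functions $\tilde G$, $\tilde H$, $L_k$ and $\tilde F_k$ of \cite[Theorem~2]{bas}, and
\[
c=\left[\frac K{f_{\max}}-\frac K\mu\right]^+,\qquad T(w_\tau)=\frac{H(\tau)+K/\mu}{1-\epsilon} .
\]
In both cases, \eqref{eq:tau} gives the threshold formula and the equation for $\beta^*$ stated there. Setting an inverse to zero below its range agrees with Algorithm~1 of \cite{bas}, which searches over $\tau\geq0$.
\end{remark}

\section{Effect of the Epoch Model: A Counterexample}\label{sec:example}

In this section, which is not needed for the proof above, we compare (E) with the causal system. There, a wait is determined by the \emph{preceding} block, whose service times also determine the initial ages.

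For $K=1$ without feedback, the difference is harmless. During an epoch the age runs from $Z_0\sim\exp(\mu)$ to $\sum_{m=0}^{M-1}(Z_m+w(Z_m))+Z_M$, which has the law of $\Gamma+Y$ in (E). The mean cost and mean length depend only on the separate laws of these two endpoints, so \eqref{eq:T} and \eqref{eq:N} are exact. For two processes this is no longer so. We take $\epsilon=0$, so that MAF and RR coincide and one example covers both settings.

\begin{proposition}\label{prop:example}
Let $K=2$, $\epsilon=0$, $\mu=1$, $f_{\max}=\frac12$, $\theta_1=\theta_2=\frac12$ and $\sigma_1=\sigma_2=1$. In the causal system, no threshold policy minimizes the exact long-term average sum MSE among the policies that satisfy \eqref{eq:constraint}.
\end{proposition}

\begin{proof}
Let $(Y_1,Y_2)$ and $(Y_1',Y_2')$ be the service times of two successive blocks, and let $Z=Y_1+Y_2$. Between deliveries, the age of process~1 runs from $Y_1$ to $Z+w(Z)+Y_1'$. The age of process~2 runs from $Y_2$ to $Y_2+w(Z)+Y_1'+Y_2'$. Both intervals have mean length $2+\bbE[w(Z)]$. Integrate $1-e^{-s}$ over them, and use that $Y_2$ is uniform on $[0,Z]$ given $Z$. The exact average sum MSE is then
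\begin{align}\label{eq:exact}
2-\frac{1-\bbE\big[r(Z)\,e^{-Z-w(Z)}\big]}{2+\bbE[w(Z)]},\qquad r(z)=\frac12+\frac{e^z-1}{4z}.
\end{align}
Model (E) gives the same expression with $r\equiv1$, whereas this $r$ is strictly increasing.

Since $c=2$, a feasible threshold policy has $\tau>0$. Let $I_1=(0,\tau/2]$, $I_2=(\tau/2,\tau]$, and
\[
h=\frac{\mathbf 1_{I_2}}{\bbP(Z\in I_2)}-\frac{\mathbf 1_{I_1}}{\bbP(Z\in I_1)} .
\]
For small $\delta>0$, the function $w_\tau+\delta h$ is nonnegative and has the same mean as $w_\tau$, so it is feasible. Because $z+w_\tau(z)=\tau$ on $I_1\cup I_2$,
\[
\frac{d}{d\delta}\,\bbE\big[r(Z)e^{-Z-w_\tau(Z)-\delta h(Z)}\big]\Big|_{\delta=0}
=-e^{-\tau}\Big(\bbE[r(Z)\mid Z\in I_2]-\bbE[r(Z)\mid Z\in I_1]\Big)<0 .
\]
Hence \eqref{eq:exact} is strictly smaller at $w_\tau+\delta h$ than at $w_\tau$ for small $\delta>0$.
\end{proof}

\begin{remark}
One may instead charge both processes with the causal epoch of the last process, which \cite{bas} designates as typical. This replaces $r$ by $(e^z-1)/(2z)$, which is again strictly increasing, so the conclusion is the same.
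\end{remark}

\section{Conclusion}

We proved the two threshold theorems of \cite{bas}, for the epoch model used there and for all parameter values, from the single inequality \eqref{eq:key}. Feedback enters that inequality only through the law of the block service time and the convex generating function $\psi$. The sampling constraint enters the proof only through the sign of one product in \eqref{eq:certificate}. We also showed that threshold policies need not be optimal for the exact MSE of the causal system. We have not determined the optimal policy for that objective, or how much a threshold policy can lose; both are natural next questions.

\end{document}
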